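# Optimal residual rates from directions alone: normalized projection algorithms for bilevel variational inequalities with a monotone transformable mapping

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel variational inequalities in real Hilbert spaces with a strongly monotone and Lipschitz continuous upper level. The lower-level mapping has the form $M=gA$, where $A$ is monotone and Lipschitz continuous on bounded sets, $g$ is an arbitrary positive function, and neither factor is known. This class of pseudomonotone mappings contains the gradients of smooth convex-over-affine fractional programs. We construct an algorithm that evaluates only the *direction* of $M$, twice per iteration, and needs no Lipschitz constant of $A$. It converges strongly to the bilevel solution, and the residual of $A$ at its last iterate is $O(1/n)$, with a constant independent of $g$. This order is optimal even among deterministic methods that evaluate $A$ itself. A safeguarded version converges strongly for all Lipschitz continuous, sequentially weakly continuous pseudomonotone mappings, and keeps the rate when such a mapping has the above form with $g$ bounded on bounded sets. As an application, linear control games with bounded controls and a smooth convex–concave payoff of a $d$-dimensional terminal state are solved to accuracy $\varepsilon$ with $O(d\varepsilon^{-1}\log(d/\varepsilon))$ comparisons of payoffs.

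**Keywords** Bilevel variational inequality · Pseudomonotone mapping · Normalized extragradient method · Oracle complexity · Comparison oracle

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A mapping $M$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y$ in its domain, and *$\alpha$-strongly monotone* if this quantity is at least $\alpha\|x-y\|^2$ with $\alpha>0$. It is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$. Let $\Omega$ be the solution set of the problem

$$\text{find } y^*\in C \text{ such that } \langle My^*,u-y^*\rangle\ge0\quad\forall u\in C. \tag{VIP}$$

A second mapping $S$ selects one of these solutions through the bilevel problem

$$\text{find } x^\dagger\in\Omega \text{ such that } \langle Sx^\dagger,u-x^\dagger\rangle\ge0\quad\forall u\in\Omega. \tag{BVIP}$$

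We measure lower-level accuracy at $x\in C$ by the residual $r_M(x):=\operatorname{dist}(0,Mx+N_C(x))$, where $N_C$ is the normal cone.

Tan, Qin and Yao [1] solved (BVIP) for Lipschitz continuous, sequentially weakly continuous pseudomonotone $M$. They combined inertial variants of the extragradient method [2] with Yamada's hybrid steepest descent step [3], and proved strong convergence without a rate. For Lipschitz continuous pseudomonotone mappings, the standard estimate is a best-iterate residual of order $n^{-1/2}$ [4]. The last iterate of the extragradient method can be this slow even on monotone problems [5].

Monotone problems can be solved much faster. Following work on Halpern-type iterations [6, 7], Yoon and Ryu [8] proved for $C=\mathcal H$ that the anchored scheme

$$y_n=z_n+\tfrac{z_0-z_n}{n+2}-\vartheta Mz_n,\qquad z_{n+1}=z_n+\tfrac{z_0-z_n}{n+2}-\vartheta My_n$$

has residual $O(1/n)$ for a suitable step size $\vartheta$, and that this order is optimal. Constrained and more flexible versions appear in [9–11]. For two monotone levels, Boţ et al. [12] recently obtained residuals as small as $O(\sqrt{\ln n}/n)$ under a summability condition. These analyses need the actual values of a monotone mapping.

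Our starting point is an observation about [1]. Its three pseudomonotone test problems all have the form

$$Mx=g(x)Ax,\qquad g:C\to(0,\infty),\quad A:C\to\mathcal H \text{ monotone}. \tag{1.1}$$

This includes the fractional program, where the factorization is less visible (see Section 4). We call such a mapping *monotone transformable*. Rescalings of this kind are known in consumer theory [13]. A mapping (1.1) is pseudomonotone, defines the same solution set as $A$, and satisfies $r_M=g\,r_A$. This suggests the following question.

> *Can a pseudomonotone problem that hides a monotone one be solved as fast as the hidden problem, without knowing the factorization?*

Since $g$ is arbitrary, $Mx$ reveals only the direction of $Ax$. So the question is whether the magnitude of a monotone mapping is needed for optimal complexity. Related questions have been studied for minimization. Scheinberg and Xiong [14] analyzed descent along normals of level sets. Richtárik and Mahran [15] accelerated smooth convex minimization using gradient directions and minimization over rays and planes. These techniques rely on an objective function, which a variational inequality need not have.

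In this paper we answer the question affirmatively when $A$ is Lipschitz continuous on bounded sets. Let $\Omega\neq\emptyset$, and let $S$ be strongly monotone and Lipschitz continuous.

1. Algorithm 3.1 uses only directions of $M$, converges in norm to $x^\dagger$, and satisfies $r_A(y_n)=O(1/n)$ independently of $g$ (Theorem 3.1). In particular, monotone Lipschitz equations have the same dimension-free deterministic complexity with directions as with values, up to an absolute constant (Corollary 3.1).
2. Algorithm 3.2 converges in norm under the assumptions on $M$ made in [1]. It attains $O(1/n)$ whenever $M$ also has such a factorization with $g$ bounded on bounded sets (Theorem 3.2).
3. The rate tolerates errors in the directions. This gives a comparison-based method for smooth convex–concave games on bounded sets (Theorem 5.1).

To our knowledge, no method was known to reach the order $1/n$ on general monotone Lipschitz problems from directions alone.

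Section 2 collects the tools, and Section 3 presents and analyzes the algorithms. Section 4 gives examples, Section 5 treats control problems, and Section 6 concludes.

## 2 Preliminaries

We write $P_C$ for the metric projection, $B[x,\delta]$ for a closed ball and $\rightharpoonup$ for weak convergence. Recall that $v=P_C(x)$ if and only if $x-v\in N_C(v)$. As $P_C$ is nonexpansive,

$$\pi(x):=\|x-P_C(x-Mx)\|\le r_M(x),\qquad x\in C. \tag{2.1}$$

Our basic operation is a projection step of prescribed length. For $x,a\in\mathcal H$ and $\delta>\operatorname{dist}(x,C)$, let $\mathcal Q(x,\delta,a)$ be the set of pairs $(v,\mu)$ with $v\in C\cap B[x,\delta]$ and $\mu\ge0$ such that

$$a+\nu=\mu(x-v)\ \text{ for some }\nu\in N_C(v),\qquad \mu(\delta-\|x-v\|)=0. \tag{2.2}$$

**Lemma 2.1** *The set $\mathcal Q(x,\delta,a)$ is nonempty, and each of its elements satisfies*

$$\langle a,u-v\rangle\ge\tfrac{\mu}{2}\|u-v\|^2\qquad\forall u\in C\cap B[x,\delta]. \tag{2.3}$$

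*Proof* Put $v_\vartheta=P_C(x-\vartheta a)$. The function $\vartheta\mapsto\|x-v_\vartheta\|$ is continuous and is less than $\delta$ at $0$. If it equals $\delta$ at some $\vartheta>0$, take $(v_\vartheta,1/\vartheta)$. Otherwise all $v_\vartheta$ lie in $B[x,\delta]$. For $u\in C$ we have $\langle a,u-v_\vartheta\rangle\ge\vartheta^{-1}\langle x-v_\vartheta,u-v_\vartheta\rangle$. Hence any weak cluster point $v$ of $v_\vartheta$ as $\vartheta\to\infty$ satisfies $-a\in N_C(v)$, and we take $(v,0)$.

By (2.2), $\langle a,u-v\rangle\ge\mu\langle x-v,u-v\rangle$ for $u\in C$. If $\mu>0$ and $u\in B[x,\delta]$, then $\|x-u\|\le\|x-v\|$, which gives $2\langle x-v,u-v\rangle\ge\|u-v\|^2$. ∎

**Lemma 2.2** ([16]) *If $M:C\to\mathcal H$ is continuous and pseudomonotone, then $z\in C$ solves (VIP) if and only if $\langle Mu,u-z\rangle\ge0$ for all $u\in C$. In particular, $\Omega$ is closed and convex.*

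The next fact goes back to [17]. We include its short proof.

**Lemma 2.3** *Let $M$ be Lipschitz continuous and pseudomonotone on $\mathcal H$, and sequentially weakly continuous on $C$. If $z_j\in C$, $z_j\rightharpoonup z$ and $\pi(z_j)\to0$, then $z\in\Omega$.*

*Proof* We may assume $h:=Mz\ne0$. Fix $u\in C$. The projection inequality and $\pi(z_j)\to0$ give $\liminf_j\langle Mz_j,u-z_j\rangle\ge0$. For $\varepsilon>0$ it follows that $\langle Mz_j,u+\varepsilon h-z_j\rangle>0$ for large $j$. Hence $\langle M(u+\varepsilon h),u+\varepsilon h-z_j\rangle\ge0$. Let $j\to\infty$, then $\varepsilon\to0$, and apply Lemma 2.2. ∎

**Lemma 2.4** ([18]) *Let $p_n\ge0$ satisfy $p_{n+1}\le(1-\sigma_n)p_n+\sigma_nq_n$, where $\sigma_n\in(0,1)$, $\sum\sigma_n=\infty$ and $\limsup q_n\le0$. Then $p_n\to0$.*

## 3 Main results

We work with the following conditions.

- **(C1)** $\Omega\ne\emptyset$.
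- **(C2)** $S:\mathcal H\to\mathcal H$ is $L_S$-Lipschitz continuous and $\alpha$-strongly monotone. We put $\kappa:=L_S/\alpha\ge1$.
- **(C3)** $M$ has the form (1.1), and $A$ is Lipschitz continuous on bounded subsets of $C$.
- **(C4)** $M$ is $L_M$-Lipschitz continuous and pseudomonotone on $\mathcal H$, and sequentially weakly continuous on $C$.

Condition (C3) does not require $M$ to be continuous. Condition (C4) is the assumption of [1]. Under (C1), (C2) and either of these, Lemma 2.2 applied to $A$ or to $M$ shows that $\Omega$ is closed and convex. Hence (BVIP) has a unique solution $x^\dagger$.

### 3.1 The normalized hybrid extragradient algorithm

---

**Algorithm 3.1**

**Initialization:** Choose $z_0\in C$ and any $\rho>0$. Put $V_{-1}=24\kappa L_S\rho$, $\;k_n=n+16\kappa^2$ and $\varphi_n=6/(\alpha k_n)$.

**Step 1.** Set
$$V_n=\max\{V_{n-1},\,8\kappa\|Sz_n\|\},\qquad \delta_n=\varphi_nV_n,\qquad x_n=z_n-\varphi_nSz_n.$$

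**Step 2.** Find $(y_n,\lambda_n)\in\mathcal Q(x_n,\delta_n,Mz_n)$.

**Step 3.** Find $(v_n,\mu_n)\in\mathcal Q(x_n,\delta_n,My_n)$.

**Step 4.** If
$$4\langle My_n,y_n-v_n\rangle<\mu_n\delta_n^2, \tag{3.1}$$
set $z_{n+1}=v_n$. Otherwise set $z_{n+1}=P_{C_n}(x_n)$, where $C_n=\{u\in C:\langle My_n,u-y_n\rangle\le0\}$. Increase $n$ by one and return to Step 1.

---

**Remark 3.1**

(i) Since $z_n\in C$ and $\|z_n-x_n\|\le\delta_n/8$, Steps 2 and 3 are well defined. By (2.3) and $y_n\in C_n$, both branches of Step 4 give
$$z_{n+1}\in C\cap B[x_n,\delta_n],\qquad\langle My_n,z_{n+1}-y_n\rangle\le0. \tag{3.2}$$

(ii) Multiplying $Mz_n$ or $My_n$ by a positive number only rescales $\lambda_n$ or $\mu_n$, and does not affect (3.1) or $C_n$. Thus the algorithm uses directions only.

(iii) If $C=\mathcal H$ and the two values of $M$ are nonzero, then $y_n=x_n-\delta_nMz_n/\|Mz_n\|$ and $v_n=x_n-\delta_nMy_n/\|My_n\|$. Test (3.1) then says that the cosine of the angle between these values exceeds $3/4$. For general $C$, the subproblems may require several projections, but no further evaluation of $M$. We assume that they are solved exactly, and we count evaluations of $M$.

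(iv) Step 1 is Yamada's step [3], with a running maximum similar to that in [19]. Test (3.1) is related to the test in Nemirovski's prox-method [20], and the projection onto $C_n$ is due to Solodov and Svaiter [21]. The main new ingredient is Lemma 3.2.

In the next two lemmas, the only properties of $\{V_n\}$ that we use are

$$V_n\ge V_{n-1}>0,\qquad V_n\ge8\kappa\|Sz_n\|. \tag{3.3}$$

We put $R:=\max\{\rho,\ \|z_0-x^\dagger\|,\ \|Sx^\dagger\|/\alpha\}$.

**Lemma 3.1** *Assume (C1), (C2), and either (C3) or (C4). Then $\|z_n-x^\dagger\|\le2R$, $\|Sz_n\|\le3L_SR$, and*

$$\|z_{n+1}-x^\dagger\|^2\le(1-2\alpha\varphi_n)\|z_n-x^\dagger\|^2+\varphi_n\beta_n. \tag{3.4}$$

*Here $\beta_n=2\langle Sx^\dagger,x^\dagger-z_n\rangle+\varphi_n\|Sz_n\|^2-\frac12\iota_n\varphi_nV_n^2$, with $\iota_n=1$ if (3.1) holds and $\iota_n=0$ otherwise.*

*Proof* Pseudomonotonicity gives $x^\dagger\in C_n$. If (3.1) holds, then $\mu_n>0$, because its left side is nonnegative by (2.3). In that case $\|x_n-v_n\|=\delta_n$, and (2.2) gives

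$$\mu_n\langle x_n-v_n,x^\dagger-v_n\rangle\le\langle My_n,x^\dagger-v_n\rangle\le\langle My_n,y_n-v_n\rangle\le\mu_n\delta_n^2/4.$$

Hence
$$\|z_{n+1}-x^\dagger\|^2\le\|x_n-x^\dagger\|^2-\iota_n\delta_n^2/2. \tag{3.5}$$
If (3.1) fails, (3.5) follows from the nonexpansiveness of $P_{C_n}$. Expanding $\|x_n-x^\dagger\|^2$ and using the strong monotonicity of $S$ yields (3.4).

Since $\varphi_n\le\alpha/L_S^2$, the mapping $I-\varphi_nS$ has Lipschitz constant at most $(1-2\alpha\varphi_n+\varphi_n^2L_S^2)^{1/2}\le1-\alpha\varphi_n/2$. By (3.5),

$$\|z_{n+1}-x^\dagger\|\le(1-\alpha\varphi_n/2)\|z_n-x^\dagger\|+\alpha\varphi_nR.$$

Induction gives $\|z_n-x^\dagger\|\le2R$, and so $\|Sz_n\|\le\alpha R+2L_SR\le3L_SR$. ∎

A heuristic computation explains the next lemma. Let $C=\mathcal H$ and consider the flow $\dot z=-VAz/\|Az\|-Sz$, which depends only on the direction of $A$. Formally,

$$\frac{d}{dt}\big(V\|Az\|+\langle Az,Sz\rangle\big)=-\Big\langle\frac{d}{dt}Az,\dot z\Big\rangle+\Big\langle Az,\frac{d}{dt}Sz\Big\rangle.$$

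The first term on the right is nonpositive by monotonicity. If $V$ dominates $\kappa\|Sz\|$, the second is at most a negative multiple of $\alpha V\|Az\|$. So the magnitude of $A$ decays although it is never observed. In the discrete constrained setting, the quantity to follow is the scaled local gap

$$E_n:=\delta_n^{-2}\max\{\langle Az_n,z_n-u\rangle: u\in C\cap B[x_n,\delta_n]\}\ \ge0 .$$

We allow errors in the directions, for use in Section 5.

**Lemma 3.2** *Assume (C2). Let $A:C\to\mathcal H$ be monotone, and $L$-Lipschitz continuous ($L>0$) on a set containing all $z_n$ and $y_n$. Suppose that the algorithm is run with $Mz_n$ and $My_n$ replaced by positive multiples of vectors $a_n$ and $b_n$ such that*

$$\|a_n-Az_n\|\le L\delta_n/\sqrt{k_n},\qquad\|b_n-Ay_n\|\le L\delta_n/\sqrt{k_n}. \tag{3.6}$$

*Then, for all $n\ge0$,*

$$E_{n+1}\le\max\Big\{72\kappa L,\ \frac{k_n}{k_{n+1}}E_n\Big\}, \tag{3.7}$$

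$$r_A(y_n)\le85\kappa L\delta_n+\frac97\,\frac{V_n}{V_0}\Big(\frac{k_0}{k_n}\Big)^2r_A(z_0). \tag{3.8}$$

*Proof* By Remark 3.1 (ii), we may assume that $a_n$ and $b_n$ themselves are used. We drop the index $n$ and mark the index $n+1$ by a superscript $+$. There are $\nu_1\in N_C(y)$ and $\nu_2\in N_C(v)$ with

$$a+\nu_1=\lambda(x-y),\qquad b+\nu_2=\mu(x-v).$$

Put $s=Sz/V$ and $\eta=L\delta/\sqrt k$. Then

$$z=x+\delta s,\qquad\|s\|\le\tfrac1{8\kappa},\qquad\eta\le\tfrac14L\delta,\qquad\delta\le\tfrac{k+1}{k}\delta^+\le\tfrac{17}{16}\delta^+.$$

The points $y,v,z^+$ lie in $B[x,\delta]$. In particular $\|z-y\|\le9\delta/8$, and

$$\|a-b\|\le2L\delta,\qquad\|Az^+-b\|\le L\|z^+-y\|+\eta\le\tfrac94L\delta. \tag{3.9}$$

Since $\langle a,y-v\rangle\le0$ by (2.3), we also have

$$\langle b,y-v\rangle\le\langle b-a,y-v\rangle\le4L\delta^2. \tag{3.10}$$

The rest of the proof consists of four claims.

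**Claim 1** *If $\min\{\lambda,\mu\}\le18\kappa L$, then $E^+\le72\kappa L$.*

Let $u\in C\cap B[x^+,\delta^+]$. Then $\|z^+-u\|\le\frac98\delta^+$, so $\|y-u\|$ and $\|v-u\|$ are at most $2\delta+\frac98\delta^+\le\frac{13}4\delta^+$. If $\lambda\le18\kappa L$, then

$$\langle b,y-u\rangle\le\langle b+\nu_1,y-u\rangle\le\tfrac{13}4(\lambda+2L)\delta\delta^+\le65\kappa L\delta\delta^+.$$

If $\mu\le18\kappa L$, then by (3.10),

$$\langle b,y-u\rangle\le4L\delta^2+\langle b+\nu_2,v-u\rangle\le\big(\tfrac{17}4L+\tfrac{13}4\mu\big)\delta\delta^+\le65\kappa L\delta\delta^+.$$

In both cases, (3.2) and (3.9) give

$$\begin{aligned}\langle Az^+,z^+-u\rangle&=\langle Az^+-b,z^+-u\rangle+\langle b,z^+-y\rangle+\langle b,y-u\rangle\\&\le\big(\tfrac{81}{32}+65\big)\kappa L\delta\delta^+\le72\kappa L(\delta^+)^2 .\end{aligned}$$

This proves Claim 1.

In Claims 2 and 3 we assume $\lambda,\mu>18\kappa L$. By (3.10), test (3.1) holds, so $z^+=v$. Put

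$$q=\frac{x-v}{\delta},\qquad t=\frac{\|y-v\|}{\delta},\qquad e=Av-b,\qquad w=Av+\nu_2=\mu\delta q+e .$$

Then $\|q\|=1$ and $\|e\|\le L\delta t+\eta\le\frac94L\delta$. Hence $\|w\|\ge\langle w,q\rangle\ge15L\delta$. Let $N:=\|w\|+\langle w,s\rangle$, so that $\frac78\|w\|\le N\le\frac98\|w\|$.

**Claim 2** $\big(1-\frac1{3k}\big)N\le\delta E$.

We have $z-v=\delta(q+s)$ and $\langle\nu_2,z-v\rangle\le0$. The monotonicity of $A$ and (2.3) give

$$\begin{aligned}\delta\langle w,q+s\rangle\le\langle Az,z-v\rangle&=\langle Az,z-y\rangle+\langle Az-a,y-v\rangle+\langle a,y-v\rangle\\&\le\delta^2E+\eta\delta t-\tfrac12\lambda\delta^2t^2 .\end{aligned}$$

The vectors $w$ and $e$ have the same component orthogonal to $q$. Therefore

$$\|w\|-\langle w,q\rangle=\frac{\|w\|^2-\langle w,q\rangle^2}{\|w\|+\langle w,q\rangle}\le\frac{(L\delta t+\eta)^2}{4L\delta}.$$

Both $\eta t$ and the last fraction are at most $\frac12\big(L\delta t^2+\eta^2/(L\delta)\big)$. Dividing the first estimate by $\delta$ and adding the second, we obtain

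$$N\le\delta E+\big(L-\tfrac\lambda2\big)\delta t^2+\frac{\eta^2}{L\delta}\le\delta E+\frac{L\delta}{k}.$$

Since $N\ge3L\delta$, Claim 2 follows.

**Claim 3** $E^+\le\frac{k}{k+1}E$.

Put $\hat w=w/\|w\|$ and $d=q+s$. We have $\|\hat w-q\|\le2\|e\|/(\mu\delta)\le1/(4\kappa)$. Thus $\|\hat w-d\|\le3/(8\kappa)$, while $\|d\|\ge7/8$. As $v-z=-\delta d$, condition (C2) yields

$$\langle\hat w,Sv-Sz\rangle\le-\alpha\delta\|d\|^2+\tfrac{3}{8\kappa}L_S\delta\|d\|=-\alpha\delta\|d\|\big(\|d\|-\tfrac38\big)\le-\tfrac7{16}\alpha\delta .$$

Because $\alpha\delta/V=6/k$, this means that

$$\frac{\langle\hat w,Sv\rangle}{V}\le\sigma:=\langle\hat w,s\rangle-\frac{21}{8k},\qquad\text{where }\sigma\ge-\tfrac12 .$$

Let $\theta=V/V^+\in(0,1]$, and note that $v-x^+=\delta^+Sv/V^+$. For $u\in C\cap B[x^+,\delta^+]$,

$$\langle Av,v-u\rangle\le\langle w,x^+-u\rangle+\langle w,v-x^+\rangle\le\delta^+\|w\|(1+\theta\sigma).$$

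Moreover, $1+\sigma-\theta(1+\theta\sigma)=(1-\theta)(1+\sigma+\theta\sigma)\ge0$. Using $\|w\|\ge\frac89N$ and Claim 2, we get

$$\theta\delta^+E^+\le\|w\|(1+\sigma)=N-\frac{21\|w\|}{8k}\le\Big(1-\frac7{3k}\Big)N\le\Big(1-\frac2k\Big)\delta E .$$

Finally, $\theta\delta^+=\delta k/(k+1)$ and $(k+1)^2(k-2)\le k^3$. This proves Claim 3, and with it (3.7).

**Claim 4** *Estimate (3.8) holds.*

For every value of $\lambda$, including zero,

$$\tfrac78\lambda\delta^2\le\lambda\langle x-y,z-y\rangle\le\langle a,z-y\rangle\le\delta^2E+\tfrac98\delta\eta .$$

Consequently,

$$r_A(y)\le\|Ay+\nu_1\|\le\lambda\delta+\tfrac98L\delta+\eta\le\delta\big(\tfrac87E+2L\big).$$

By (3.7) and induction, $E_n\le\max\{72\kappa L,\ k_0E_0/k_n\}$. The definition of $E_0$ gives $E_0\le\frac98r_A(z_0)/\delta_0$. Since $\delta_n/\delta_0=V_nk_0/(V_0k_n)$, we obtain (3.8). ∎

We can now prove the main theorem.

**Theorem 3.1** *Assume (C1)–(C3). Then the sequences $\{z_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge in norm to the solution $x^\dagger$ of (BVIP). If $L>0$ is a Lipschitz constant of $A$ on $C\cap B[x^\dagger,13R]$, then for all $n\ge0$,*

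$$r_A(y_n)\le\frac{c\,\kappa^3LR}{k_n}+\frac{9R}{7\rho}\Big(\frac{k_0}{k_n}\Big)^2r_A(z_0), \tag{3.11}$$

*where $k_n=n+16\kappa^2$ and $c=12240$.*

*Proof* Lemma 3.1 gives $24\kappa L_S\rho\le V_n\le24\kappa L_SR$. Hence $\delta_n\le144\kappa^2R/k_n\le9R$, and $\|y_n-x^\dagger\|\le2R+\frac98\delta_n\le13R$. Lemma 3.2 therefore applies with $a_n=Az_n$ and $b_n=Ay_n$, and yields (3.11).

Let $z_{n_j}\rightharpoonup z$. Since $\delta_n\to0$, also $y_{n_j}\rightharpoonup z$. For $u\in C$, monotonicity gives

$$\langle Au,u-y_n\rangle\ge\langle Ay_n,u-y_n\rangle\ge-r_A(y_n)\|u-y_n\|.$$

Thus $\langle Au,u-z\rangle\ge0$, and $z\in\Omega$ by Lemma 2.2. In particular $\langle Sx^\dagger,x^\dagger-z\rangle\le0$. As $\{z_n\}$ is bounded, it follows that $\limsup\beta_n\le0$. Since $2\alpha\varphi_n=12/k_n<1$, Lemma 2.4 and (3.4) give $z_n\to x^\dagger$. Hence $y_n\to x^\dagger$ as well. ∎

Taking $Sx=x-z_0$, we obtain the following result for (VIP).

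**Corollary 3.1** *Let $A:C\to\mathcal H$ be monotone and $L$-Lipschitz continuous, with solution set $\Omega\ne\emptyset$. Let $\rho>0$ satisfy $\rho\ge\operatorname{dist}(z_0,\Omega)$. Run Algorithm 3.1 with $Sx=x-z_0$ on the directions of $A$. Then $y_n\to P_\Omega(z_0)$ and*

$$r_A(y_n)\le\frac{cL\rho+21\,r_A(z_0)}{n+16}.$$

*If $C=\mathcal H$ and $0<\varepsilon\le L\rho$, then $O(L\rho/\varepsilon)$ directions suffice to find $y$ with $\|Ay\|\le\varepsilon$.*

*Proof* Here $\alpha=\kappa=1$, $x^\dagger=P_\Omega(z_0)$ and $R=\rho$, so the estimate follows from (3.11). If $C=\mathcal H$, then $r_A(z_0)=\|Az_0\|\le L\rho$. ∎

**Remark 3.2**

(i) The order is optimal. By [8, Section 3], for every deterministic method using $n$ exact evaluations in sufficiently high dimension, there is a monotone $L$-Lipschitz affine mapping with a zero in $B[z_0,\rho]$ on which the final residual is at least an absolute constant times $L\rho/n$. Discarding all magnitudes therefore costs only a constant factor. We have not optimized this factor.

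(ii) A single run satisfies (3.11) for *every* factorization allowed by (C3). If $g$ is bounded on bounded sets, then also $r_M(y_n)=O(1/n)$. No continuity or positive lower bound is needed for $g$.

(iii) Theorem 3.1 holds for every $\rho>0$. Underestimating the distance to the solution affects only the term of order $n^{-2}$.

(iv) Remark 4.4 of [1] points out the cost of the repeated evaluations of $M$ in the Armijo rule. Algorithm 3.1 uses two evaluations per iteration and never estimates a Lipschitz constant.

### 3.2 The safeguarded algorithm

One may not know whether a given pseudomonotone mapping satisfies (C3). The following variant makes it unnecessary to decide. It uses magnitudes in a single test.

---

**Algorithm 3.2** Proceed as in Algorithm 3.1, but in Step 1 set

$$V_n=\max\{V_{n-1},\,8\kappa\|Sz_n\|,\,\omega_n\},\qquad\omega_n=\begin{cases}(n+1)^{2/3},&\text{if }\pi(z_n)>(n+1)^{-1/4},\\0,&\text{otherwise.}\end{cases}$$

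---

**Theorem 3.2** *Assume (C1), (C2) and (C4). Then the sequences $\{z_n\}$ and $\{y_n\}$ of Algorithm 3.2 converge in norm to $x^\dagger$. If, in addition, (C3) holds with $g$ bounded on bounded subsets of $C$, then $r_A(y_n)=O(1/n)$ and $r_M(y_n)=O(1/n)$.*

*Proof* Condition (3.3) holds. By Lemma 3.1, $\{z_n\}$ is bounded, $V_n=O(n^{2/3})$ and $\delta_n=O(n^{-1/3})$. Note also that $\pi$ is $(2+L_M)$-Lipschitz continuous.

**Claim 1** *Along the indices at which (3.1) fails, $\pi(z_n)=O(\delta_n)$.*

Arguing as in (3.10), at such an index we have

$$\mu_n\delta_n^2\le4\langle My_n-Mz_n,y_n-v_n\rangle\le9L_M\delta_n^2 .$$

Hence $r_M(v_n)\le\mu_n\delta_n+\|Mv_n-My_n\|\le11L_M\delta_n$. The claim follows from (2.1) and $\|z_n-v_n\|\le\frac98\delta_n$.

**Claim 2** *$z_n\to x^\dagger$ and $y_n\to x^\dagger$.*

By (3.4), Lemma 2.4 and $\delta_n\to0$, it suffices to show that $\limsup\beta_n\le0$. Suppose that $\beta_{n_j}\ge\varepsilon>0$ along a subsequence. We may assume that $z_{n_j}\rightharpoonup z$.

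If $\omega_n>0$, then $\varphi_nV_n^2\ge\varphi_n(n+1)^{4/3}$, which tends to infinity. The other terms of $\beta_n$ are bounded. So for all large $j$, either $\omega_{n_j}=0$ or (3.1) fails at $n_j$. The definition of $\omega_n$ and Claim 1 then give $\pi(z_{n_j})\to0$. By Lemma 2.3, $z\in\Omega$. Therefore $\limsup_j\beta_{n_j}\le2\langle Sx^\dagger,x^\dagger-z\rangle\le0$, a contradiction.

**Claim 3** *The rates hold under the additional assumption.*

The iterates are bounded, so Lemma 3.2 shows that $r_A(y_n)$ and $r_M(y_n)=g(y_n)r_A(y_n)$ are $O(V_n/n)$. By (2.1) and $\|z_n-y_n\|\le\frac98\delta_n$, we get $\pi(z_n)=O(n^{-1/3})$. Thus $\omega_n=0$ for all large $n$. Hence $\{V_n\}$ is bounded, and both residuals are $O(1/n)$. ∎

## 4 Examples

This section verifies (C3) analytically for the test problems of [1] and for some larger classes.

**Proposition 4.1** *Let $f$ and $h$ be differentiable near $C$, with gradients that are Lipschitz continuous on bounded subsets of $C$. On $C$, let $f$ be convex and let $h$ be concave and positive. If $h$ is affine or $f\ge0$, then $M=\nabla(f/h)$ satisfies (C3) with $g=h^{-2}$ and $A=h\nabla f-f\nabla h$.*

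*Proof* Only the monotonicity of $A$ needs an argument. For $x,y\in C$,

$$\langle Ax,y-x\rangle\le h(x)\big(f(y)-f(x)\big)-f(x)\big(h(y)-h(x)\big)=h(x)f(y)-f(x)h(y).$$

The right side changes sign when $x$ and $y$ are exchanged. Adding the two inequalities gives the result. ∎

**Example 1** In [1, Example 1], $Mx=(1+\|x\|^2)^{-1}Ax$, where $A$ is the proximal mapping of $\|\cdot\|^4/4$. This $A$ is monotone and nonexpansive.

**Example 2** In [1, Example 2], $M=\nabla(f/h)$ on $[1,3]^5$, with $h(x)=x_1-x_3+x_5+20\ge19$. The numerator $f$ is quadratic, and its matrix has leading principal minors $5,29,62,211,660$. So $f$ is convex and Proposition 4.1 applies.

**Example 3** In [1, Example 3], $Mx=(R_0-\|x\|)x$ on a ball about the origin of radius less than $R_0$. Here $A=I$.

**Example 4** Let $F(x_1,x_2)$ be convex–concave with Lipschitz continuous gradient, and let $\Phi=\psi\circ F$ with $\psi'>0$. The function $\Phi$ need not be convex–concave. Nevertheless,
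$$(\nabla_1\Phi,-\nabla_2\Phi)=\psi'(F)\,(\nabla_1F,-\nabla_2F)$$
satisfies (C3). In general this mapping is not a multiple of a gradient.

## 5 Applications to optimal control problems

Consider the linear system

$$\dot\xi(t)=Q(t)\xi(t)+W(t)p(t),\qquad t\in[0,T],$$

with continuous coefficients and a fixed initial state. The control $p$ lies in a bounded closed convex set $C\subset L_2([0,T],\mathbb R^m)$, for instance a box. The terminal state is $Kp+\xi^0\in\mathbb R^d$, where $K$ is bounded and linear. We assume $K\neq0$. One computes $K^*$ by solving the adjoint equation.

Minimizing a terminal cost $\Phi$ leads to (VIP) with $Mp=K^*\nabla\Phi(Kp+\xi^0)$. If $\nabla\Phi$ satisfies (C3) on the reachable set, then $M$ satisfies (C3) on $C$. This covers the fractional costs of Proposition 4.1. With $S=I$, Theorem 3.1 gives convergence in $L_2$ to the optimal control of least energy, together with the rate (3.11).

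Because only directions are used, numerical payoffs can be dispensed with altogether. Suppose that two players steer separate systems. Then $C=C_1\times C_2$, $K=K_1\oplus K_2$, and the joint terminal state is $(\xi_1,\xi_2)\in\mathbb R^d$. The first player minimizes $\Phi=\psi\circ F$ and the second maximizes it. Here $\psi$ is strictly increasing, and $F$ is convex–concave on $\mathbb R^d$ with $L_F$-Lipschitz gradient, $L_F>0$.

Neither $F$ nor $\psi$ is known. A *comparison* reports whether $\Phi(\xi')\ge\Phi(\xi)$ for two chosen points of $\mathbb R^d$, which need not be reachable. With $\mathcal F(p)=F(Kp+\xi^0)$, accuracy is measured by

$$\operatorname{gap}(p)=\sup_{u\in C}\big[\mathcal F(p_1,u_2)-\mathcal F(u_1,p_2)\big].$$

The following procedure is essentially that of Zhang and Li [22]. We need a form with no lower bound on the gradient.

**Lemma 5.1** *Let $\xi\in\mathbb R^d$, $\tau>0$ and $\ell\in\mathbb N$. With at most $d(\ell+2)$ comparisons, one can find $w\in\mathbb R^d$ such that, for some $t>0$,*

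$$\|tw-\nabla F(\xi)\|\le\sqrt d\,\big(2^{-\ell}\|\nabla F(\xi)\|+3dL_F\tau\big).$$

*Proof* Put $\gamma=\nabla F(\xi)$ and $\epsilon=L_F\tau$. For $\|u\|^2\le2$, comparing $\xi+\tau u$ with $\xi$ certifies either $\langle\gamma,u\rangle\ge-\epsilon$ or $\langle\gamma,u\rangle\le\epsilon$.

After testing the coordinate vectors $e_i$ and changing signs of coordinates, we may assume that $\gamma_i\ge-\epsilon$ for all $i$. A sequential search for the largest coordinate, using $d-1$ vectors $e_i-e_{i'}$, finds $j$ with $\gamma_i\le\gamma_j+d\epsilon$ for all $i$. For each $i\ne j$, the inequalities

$$\beta_-\gamma_j-d\epsilon\le\gamma_i\le\beta_+\gamma_j+d\epsilon$$

thus hold with $[\beta_-,\beta_+]=[0,1]$. Testing $u=e_i-\beta e_j$ at the midpoint $\beta$ halves the interval and preserves them.

After $\ell$ halvings, put $w_i=\beta_-$, and let $w_j=1$. Then $|\gamma_i-w_i\gamma_j|\le2^{-\ell}\|\gamma\|+d\epsilon$ for all $i$. The number $t=\max\{\gamma_j,\epsilon\}$ is positive and satisfies $|t-\gamma_j|\le2\epsilon$, which gives the estimate. ∎

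Let $J=\operatorname{diag}(I,-I)$, and let $D>0$ bound the diameter of $C$. Run Algorithm 3.1 with $Sp=p-z_0$ and $\rho=D$. At iteration $n$, replace each required value $Mp$ by $K^*Jw$, where $w$ is obtained from Lemma 5.1 at $\xi=Kp+\xi^0$ with

$$\tau=\frac{\|K\|D}{(dk_n)^{3/2}},\qquad\ell=\big\lceil\log_2\big(\sqrt d\,k_n^{3/2}\big)\big\rceil .$$

**Theorem 5.1** *In the above setting, let $\Gamma=\sup_{p\in C}\|\nabla F(Kp+\xi^0)\|$. Iteration $n$ uses $O(d\log(d(n+2)))$ comparisons, and*

$$\operatorname{gap}(y_n)\le\frac{(c+21)\big(L_F\|K\|^2D^2+\Gamma\|K\|D\big)}{n+16}.$$

*The method requires neither $L_F$ nor $\Gamma$.*

*Proof* The mapping $Ap=K^*J\nabla F(Kp+\xi^0)$ is monotone, and $L:=L_F\|K\|^2+\Gamma\|K\|/D$ is a Lipschitz constant for it. Since $\|Sz_n\|\le D$, we have $V_n=24D$ and $\delta_n=144D/k_n$, with $k_n=n+16$. By Lemma 5.1, a positive multiple of $K^*Jw$ differs from $Ap$ by at most

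$$k_n^{-3/2}\big(\Gamma\|K\|+3L_F\|K\|^2D\big)\le L\delta_n/\sqrt{k_n}.$$

So (3.6) holds. As $r_A(z_0)\le\Gamma\|K\|\le LD$, estimate (3.8) gives $r_A(y_n)\le(c+21)LD/k_n$. Convexity–concavity yields

$$\operatorname{gap}(p)\le\sup_{u\in C}\langle Ap,p-u\rangle\le D\,r_A(p),$$

which proves the bound. Each iteration calls Lemma 5.1 twice, which gives the number of comparisons. ∎

**Remark 5.1** For fixed problem constants, accuracy $\varepsilon$ costs $O(d\varepsilon^{-1}\log(d/\varepsilon))$ comparisons. Here $d$ is the dimension of the state, although the controls range over an infinite-dimensional space. The proof uses only that $K_1$ and $K_2$ are bounded and linear. With $K=I$, it therefore covers all convex–concave saddle problems with Lipschitz gradient on a product of compact convex sets in $\mathbb R^d$.

## 6 Conclusions

We have shown that the directions of a monotone Lipschitz mapping suffice for the optimal residual order $1/n$. As a result, a pseudomonotone problem obtained from such a mapping by an unknown positive rescaling can be solved at the rate of the hidden problem. The iterates also converge in norm to the solution selected by a strongly monotone Lipschitz upper level. A safeguard extends strong convergence to the full class treated in [1], although we claim the fast rate only in the monotone transformable case. Our bounds count evaluations of the mapping or comparisons. Whether the same rate can be reached from directions with a fixed number of projections onto $C$ per iteration remains open.
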